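# Sharp Convergence Rates of the Constrained BA Algorithm along Generic Rate-Distortion Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained Blahut-Arimoto (CBA) algorithm of Chen et al. computes rate-distortion (RD) and distortion-rate (DR) functions on finite alphabets by choosing a new multiplier in every Blahut-Arimoto (BA) step. Its known error bound, $O(1/n)$ after $n$ steps, is the same as that of the BA algorithm. In this paper, we determine its largest error along a generic RD curve. For every source and almost every distortion matrix, the largest error of the RD version over all targets is $\Theta(1/n^2)$ if strict complementarity fails at some target, and is exponentially small otherwise. The DR version obeys the same law on compact interior ranges of targets. By contrast, whenever the curve has a linear segment, the largest error of the BA algorithm is $\Omega(1/n)$, even if it is given the exact slope. At a target where strict complementarity fails, no sequence of multipliers has error $o(1/n^2)$. However, for generic problems and a number of steps fixed in advance, there exist multipliers with exponentially small error at each target. The constants depend on the problem. Two examples show that neither this dependence nor genericity can be removed.

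## 1 Introduction

The rate-distortion (RD) function gives the least rate at which a source can be described with a prescribed fidelity [4]. For a source $X$ with $M$ letters and a reproduction $Y$ with $N$ letters, it is

$$R(D)=\min_{P_{Y|X}} I(X;Y)\quad\text{s.t.}\quad \mathbb E[d(X,Y)]\le D,$$

and its inverse is the distortion-rate (DR) function. The Blahut-Arimoto (BA) algorithm [3, 5] finds a point of this curve by minimizing $I(X;Y)+\lambda\,\mathbb E[d(X,Y)]$ for a fixed multiplier $\lambda$. Its error in this objective is at most $(\log N)/n$ after $n$ steps [6].

The constrained BA (CBA) algorithm of Chen, Wu, Ye, Wu, Zhang, Wu and Bai [7] adjusts $\lambda$ in every step so as to meet a target distortion or rate. The fixed-distortion iteration also appears in natural type selection [15] and in Hayashi's em algorithm [10], and a primal-dual update of the multiplier is studied in [11]. The rate proved in [7] is again $O(1/n)$. Yet on Berger's example, whose curve has a linear segment, the experiments of [7] show a saving of over 90% of the iterations near the bifurcations, although the BA algorithm is given the correct slope. The known bounds cannot account for this.

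In this paper, we fix the problem and study the largest error over all targets. We call a target *critical* if strict complementarity fails there. We also introduce a rank condition, called *regularity*, which holds for almost every distortion matrix and for Berger's example. For a regular problem with a linear segment, our results read as follows.

| Choice of multipliers | Error after $n$ steps |
|---|---|
| Fixed at the exact slope (BA) | $\Omega(1/n)$ at the worst target |
| Updated to meet the target distortion (CBA) | $\Theta(1/n^2)$ at the worst target |
| Any infinite sequence | never $o(1/n^2)$ at a critical target |
| Best sequence for a given $n$ and target | $e^{-\Omega(n)}$ at every target |

Thus the multiplier update reduces the number of steps needed for accuracy $\varepsilon$ at the worst target from $\Omega(1/\varepsilon)$ to $\Theta(1/\sqrt\varepsilon)$. All runs start from the uniform distribution and solve the multiplier equation exactly, and the constants depend on the problem. The lower bounds concern BA steps with chosen multipliers, not arbitrary algorithms.

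The closest earlier analyses concern the original BA iteration. Agmon, Benger, Ordentlich and Tishby [2] showed that its asymptotic linear rate degenerates near a change of support. They assume that the optimizer is unique and continuous in the slope, which excludes linear segments. Agmon [1] studied RD bifurcations further, and avoids the slowdown by deleting letters of small mass. For channel capacity, Nakagawa, Takei, Hara and Watabe [13] traced slow convergence to the failure of strict complementarity. Through a truncated recursion, they obtained the order $1/n$ for the iterates and, under further conditions, $1/n^2$ for the objective. The pointwise exponent $2$ is therefore to be expected. What we add is a bound for the exact CBA iteration that is uniform through all bifurcations, the failure of such a bound for BA, and the results on arbitrary multipliers.

Section 2 sets up the iteration and proves that regularity is generic. Section 3 states and proves the convergence results. Section 4 gives examples, including two that delimit the upper bound, and Section 5 concludes.

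## 2 BA Algorithms with Updated Multipliers

A *problem* consists of source probabilities $p_i>0$ and real distortions $d_{ij}$ such that

$$D_{\min}:=\sum_i p_i\min_j d_{ij}\;<\;D_{\max}:=\min_j\sum_i p_id_{ij}.$$

Targets lie in $\mathcal D=(D_{\min},D_{\max})$. Let $\Delta$ be the probability simplex in $\mathbb R^N$, and put $\omega=\max d_{ij}-\min d_{ij}$. We write $r(K)=\sum_{j\in K}r_j$. A channel $w$ has rows $w_i$, mutual information $I(w)$ and expected distortion $E(w)$. Logarithms are natural.

### 2.1 The iteration and its error

For a nonzero vector $r\ge0$ and real $\lambda$, define

$$Z_i(r,\lambda)=\sum_j r_je^{-\lambda d_{ij}},\qquad \varphi(r,\lambda)=-\sum_i p_i\log Z_i,$$

$$w_{ij}(r,\lambda)=\frac{r_je^{-\lambda d_{ij}}}{Z_i},\qquad c_j(r,\lambda)=\sum_i \frac{p_ie^{-\lambda d_{ij}}}{Z_i}.$$

Note that $\sum_jr_jc_j=1$. Primes on $\varphi$ denote derivatives in $\lambda$. For $r\in\Delta$ and $w=w(r,\lambda)$,

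$$\varphi'=E(w),\qquad -\varphi''=\sum_ip_i\operatorname{Var}_{w_i}(d_{i\cdot})\le\omega^2,\qquad \varphi-\lambda\varphi'=\sum_ip_iD_{KL}(w_i\|r)\ge I(w).\tag{2.1}$$

Also $\varphi(r,0)=0$ and $\varphi'(r,0)\ge D_{\max}$. The function $\varphi''(r,\cdot)$ is either negative everywhere or identically zero. It is negative when $r>0$, since then $\varphi'\to D_{\min}$ as $\lambda\to\infty$.

A *schedule* is any sequence $\lambda_1,\lambda_2,\ldots\ge0$. Starting from $r^{(1)}_j=1/N$, it generates

$$w^{(n)}=w(r^{(n)},\lambda_n),\qquad r^{(n+1)}_j=r^{(n)}_j\,c_j(r^{(n)},\lambda_n).$$

The BA algorithm uses a constant schedule. The two CBA algorithms of [7], for a target $D\in\mathcal D$, are the following.

- **RD run:** $\lambda_n$ solves $\varphi'(r^{(n)},\lambda)=D$.
- **DR run:** $\lambda_n$ solves $(\varphi-\lambda\varphi')(r^{(n)},\lambda)=R(D)$. The input is the rate $R(D)$, and the run computes $D$.

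By (2.1), each equation has a unique positive root, which is simple. Hence every iterate depends continuously on $D$. For any schedule, we measure the error by

$$e_n(D)=\max\{I(w^{(n)})-R(D),\;E(w^{(n)})-D\}\ge0 .$$

This is the excess rate in an RD run and the excess distortion in a DR run.

We use two classical inequalities [8]. If a channel $v$ has output distribution $u$, then

$$I(v)+\lambda E(v)+D_{KL}(u\|r)=\varphi(r,\lambda)+\sum_ip_iD_{KL}(v_i\|w_i(r,\lambda)).$$

Taking $r=u$ gives (2.2), and convexity of the divergence gives (2.3):

$$\varphi(u,\lambda)\le I(v)+\lambda E(v),\tag{2.2}$$

$$D_{KL}(u\|r^{(n)})-D_{KL}(u\|r^{(n+1)})\ge\varphi(r^{(n)},\lambda_n)-I(v)-\lambda_nE(v).\tag{2.3}$$

### 2.2 Optimality conditions

The parametric description of the RD function [4, 5] states that

$$\Phi(\lambda):=\min_{r\in\Delta}\varphi(r,\lambda)=\min_v\,[I(v)+\lambda E(v)],\qquad R(D)=\max_{\lambda\ge0}\,[\Phi(\lambda)-\lambda D].$$

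Moreover, $r\in\Delta$ attains the first minimum if and only if $c_j(r,\lambda)\le1$ for all $j$. For $\lambda>0$ we then call $(r,\lambda)$ an *optimal pair*. Its *active set* $J=\{j:c_j=1\}$ contains the support of $r$.

The function $\varphi(r,\lambda)-\lambda D$ is convex in $r$ and concave in $\lambda$. For $D\in\mathcal D$, its saddle points are the optimal pairs with $\varphi'=D$, and they form a product set. The first factor, $\operatorname{Opt}(D)$, is the zero set of

$$G_D(r)=\sup_{\lambda\ge0}\,[\varphi(r,\lambda)-\lambda D]-R(D)\ge0.$$

Since $\varphi'(r,0)\ge D$, the supremum may be taken over all real $\lambda$.

At a saddle point, $\varphi-\lambda\varphi'=R(D)>0$, so $\varphi(r,\cdot)$ is not linear and is therefore strictly concave. Thus the second factor is a single number $\lambda^*(D)=-R'(D)$, which is continuous and nonincreasing in $D$. Furthermore,

$$\lambda^*(D)\to\infty\quad\text{as } D\downarrow D_{\min}.\tag{2.4}$$

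Otherwise a limiting optimal pair would have $\varphi'=D_{\min}$. Each letter of its support would then minimize every row of $d$, giving $D_{\min}=D_{\max}$.

To an optimal pair $(r^*,\lambda^*)$ we attach

$$A_{ij}=e^{-\lambda^*d_{ij}},\qquad Z^*=Ar^*,\qquad c_j^*=c_j(r^*,\lambda^*),\qquad \beta_j=\sum_i p_id_{ij}A_{ij}/Z_i^* .$$

Then $\beta\cdot r^*=\varphi'(r^*,\lambda^*)$. With $\ell(s)=s-1-\log s\ge0$, every $r\in\Delta$ satisfies

$$\varphi(r,\lambda^*)-\Phi(\lambda^*)=\sum_jr_j(1-c_j^*)+\sum_ip_i\,\ell\big((Ar)_i/Z_i^*\big).\tag{2.5}$$

In particular, $Z^*$, $c^*$, $\beta$ and $J$ depend only on $\lambda^*$.

**Definition 2.1.** A target $D\in\mathcal D$ is *critical* if some letter $j$ has $c_j^*=1$, although $r_j=0$ for every $r\in\operatorname{Opt}(D)$.

For $u\in\operatorname{Opt}(D)$, the channel $w(u,\lambda^*)$ has output $u$, distortion $D$ and information $R(D)$. Hence (2.3) and (2.2) give, for every schedule and every $\lambda\ge0$,

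$$D_{KL}(u\|r^{(n)})-D_{KL}(u\|r^{(n+1)})\ge\varphi(r^{(n)},\lambda_n)-\lambda_nD-R(D),\tag{2.6}$$

$$\varphi(r^{(n+1)},\lambda)-\lambda D-R(D)\le(1+\lambda)\,e_n(D).\tag{2.7}$$

By (2.7), if $e_n(D)\to0$, then all limit points of $r^{(n)}$ lie in $\operatorname{Opt}(D)$.

### 2.3 Regular problems

**Definition 2.2.** A problem is *regular* if the following two conditions hold.

1. Each row of $d$, and also the vector $(\sum_ip_id_{ij})_j$, has a unique smallest entry.
2. At every optimal pair, with support $S$ and active set $J$, the Jacobian of $(c_j)_{j\in J}$ with respect to $(r_S,\lambda)\in\mathbb R^S\times\mathbb R$ has rank $|J|$.

The next proof follows the standard use of Sard's theorem in optimization [14].

**Proposition 2.3.** *For every $p$ and $d$, the distortions $d_{ij}+t_j$ satisfy Definition 2.2 for almost every $t\in\mathbb R^N$. Hence, for every $p$, almost every problem is regular.*

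**Proof.** Condition 1 fails only on finitely many hyperplanes. For nonempty $S\subset J$, define a smooth map on $(0,\infty)^S\times(0,\infty)$ by

$$\Psi(\tilde r,\lambda)=\big(\lambda^{-1}\log c_j(\tilde r,\lambda)\big)_{j\in J}.$$

By Sard's theorem, for almost every $t$, the vector $t_J$ is a regular value of $\Psi$ for all choices of $S$ and $J$.

In the coordinates $\tilde r_j=r_je^{-\lambda t_j}$, the functions $c^t_j$ of the shifted problem satisfy $\log c_J^t=\lambda(\Psi-t_J)$. At an optimal pair with sets $S$ and $J$, we have $\Psi=t_J$. The Jacobian of $c^t_J$ there is $\lambda$ times that of $\Psi$, so it has rank $|J|$. The last assertion follows from Fubini's theorem, since the exceptional matrices form a $\sigma$-compact set. ∎

Regularity implies $|J|\le|S|+1$. It also implies that

$$v\mapsto(Av,\ \beta\cdot v)\ \text{ is injective on }\mathbb R^J.\tag{2.8}$$

Indeed, $\sum_jv_jc_j(r,\lambda)=\sum_ip_iZ_i(v,\lambda)/Z_i(r,\lambda)$. If $Av=0$, this function has derivative $0$ in $r$ and derivative $-\beta\cdot v$ in $\lambda$ at the optimal pair. If also $\beta\cdot v=0$, condition 2 forces $v=0$.

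**Remark 2.4.** On a linear segment, $A$ alone is not injective on $\mathbb R^J$, and the fixed-slope objective has a flat direction. The distortion constraint supplies the additional row $\beta$ in (2.8). This is the source of the difference between the two algorithms.

## 3 Convergence Analysis

We first state the four main results. The letters $a,C>0$ denote constants that may depend on the problem and may change from line to line.

**Theorem 3.1.** *Let the problem be regular. If it has a critical target, then its RD runs satisfy*

$$\frac{a}{n^2}\le\sup_{D\in\mathcal D}e_n(D)\le\frac C{n^2}\qquad(n\ge1).$$

*Otherwise the supremum is at most $Ce^{-an}$. The same alternative holds for DR runs with $\mathcal D$ replaced by any compact subinterval, according to whether that subinterval contains a critical target.*

**Theorem 3.2.** *Consider any problem whose RD curve has a linear segment of slope $-\lambda_c$ inside $\mathcal D$. Then the problem has a critical target. Moreover, for all large $n$, the BA algorithm with $\lambda=\lambda_c+1/n$ satisfies*

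$$I(w^{(n)})+\lambda E(w^{(n)})-\Phi(\lambda)\ge a/n .$$

*In particular, $(1+\lambda)e_n(D)\ge a/n$ for a target $D$ with $\lambda^*(D)=\lambda$.*

**Theorem 3.3.** *Let $D$ be a critical target of any problem. Every schedule with $\sum_ne_n(D)<\infty$ satisfies $\liminf_n n^2e_n(D)>0$. Hence no schedule has $e_n(D)=o(1/n^2)$.*

**Theorem 3.4.** *Let the problem be regular. There are $a,C>0$ such that, for every $D\in\mathcal D$ and every $n$, some schedule has $e_n(D)\le Ce^{-an}$. It consists of RD steps with one auxiliary target, followed by RD steps with target $D$.*

**Remark 3.5.** Theorem 3.2 concerns a single BA run and does not cover interpolation between runs. Theorem 3.4 asserts existence only, and its schedule depends on $n$.

Some restriction on DR targets is necessary in Theorem 3.1. As the rate tends to zero with $n$ fixed, (2.1) forces all rows of $w^{(1)},\dots,w^{(n)}$ to tend to the uniform distribution. The distortion of that channel exceeds $D_{\max}$.

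### 3.1 Estimates for one step

We begin with two lemmas that hold for every problem. Write $\mathrm{kl}(s,t)=s\log(s/t)-s+t$. Then $D_{KL}(u\|r)=\sum_j\mathrm{kl}(u_j,r_j)$ and $0\le\mathrm{kl}(s,t)\le(s-t)^2/t$.

**Lemma 3.6.** *Uniformly for $D$ in a compact subset of $\mathcal D$, for $r^*\in\operatorname{Opt}(D)$ and for $r\in\Delta$,*

$$\sum_jr_j(1-c_j^*)+\|A(r-r^*)\|^2+\big(\varphi'(r,\lambda^*)-D\big)^2+\big(\beta\cdot(r-r^*)\big)^2\le C\,G_D(r).$$

**Proof.** Since $-\varphi''\le\omega^2$, maximizing over real $\lambda$ gives

$$G_D(r)\ge\varphi(r,\lambda^*)-\Phi(\lambda^*)+\frac{(\varphi'(r,\lambda^*)-D)^2}{2\omega^2}.$$

The numbers $(Ar)_i$ are bounded above and away from zero. Thus (2.5) bounds the first three terms. For the fourth, use $\beta\cdot r^*=D$ and

$$|\varphi'(r,\lambda^*)-\beta\cdot r|=\Big|\sum_{i,j}p_id_{ij}A_{ij}r_j\Big(\frac1{(Ar)_i}-\frac1{Z_i^*}\Big)\Big|\le C\|A(r-r^*)\|.\qquad∎$$

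**Lemma 3.7.** *Let $D_0\in\mathcal D$. There are a neighborhood $U$ of $\operatorname{Opt}(D_0)$ in $\Delta$ and an interval $T$ around $D_0$ with the following properties. On $U\times T$, the function $G_D(r)$ is continuous, and its maximizing multiplier is bounded.*

*Moreover, consider a step $r\mapsto r^+$ with multiplier $\lambda$, where $r\in U$ is positive and $\varphi'(r,\lambda)\in T$. For $D\in T$, put $g=G_D(r)^{1/2}$ and $\eta=|\varphi'(r,\lambda)-D|$. Then, for all $j$ and all $u\in\operatorname{Opt}(D)$,*

$$|c_j(r,\lambda)-c_j^*(D)|\le C(g+\eta),\qquad D_{KL}(u\|r)-D_{KL}(u\|r^+)\ge g^2-C\eta^2.\tag{3.1}$$

**Proof.** Let $\Lambda=[\lambda^*(D_0)/2,\,2\lambda^*(D_0)]$. For $r\in\operatorname{Opt}(D_0)$, we have $\varphi''<0$, and $\varphi'$ crosses $D_0$ inside $\Lambda$. By compactness, we can choose $U$ and $T$ such that $-\varphi''\ge\sigma>0$ on $U\times\Lambda$, and $\varphi'(r,\Lambda)\supset T$ for all $r\in U$. We also require $\lambda^*(T)\subset\Lambda$.

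Then $\lambda$, $\lambda^*=\lambda^*(D)$ and the maximizer $\hat\lambda$ in $G_D(r)$ all lie in $\Lambda$. This proves the first assertions. By Lemma 3.6,

$$\sigma|\lambda-\lambda^*|\le|\varphi'(r,\lambda)-\varphi'(r,\lambda^*)|\le\eta+Cg .$$

Also $|c_j(r,\lambda^*)-c_j^*|\le C\|A(r-r^*)\|\le Cg$. These two bounds give the first inequality in (3.1). Finally, concavity gives

$$g^2-[\varphi(r,\lambda)-\lambda D-R(D)]\le\eta\,|\hat\lambda-\lambda|\le\eta^2/\sigma .$$

The second inequality now follows from (2.6). ∎

### 3.2 Convergence analysis for the CBA algorithm inside the curve

In this subsection and the next, the problem is regular. By Lemma 3.6 and (2.8), $\operatorname{Opt}(D)$ is a single point $r^*(D)$. It is continuous in $D$, because limits of optimal pairs are optimal pairs. Put

$$V_n=D_{KL}(r^*(D)\|r^{(n)}),\qquad V_1\le\log N.$$

The next lemma reduces Theorem 3.1 to a local estimate of $V_n$.

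**Lemma 3.8.** *Along an RD or DR run, $e_n$ is nonincreasing and $V_n-V_{n+1}\ge\alpha e_n$. Here $\alpha=1$ for RD runs and $\alpha=R(D)/\omega$ for DR runs. Consequently*

$$\sum_ne_n<\infty,\qquad e_{2n}\le V_n/(\alpha n).\tag{3.2}$$

*For every $D_0\in\mathcal D$ and every neighborhood $U$ of $r^*(D_0)$, there is an $n_0$ such that $r^{(n)}\in U$ for all $n\ge n_0$ and all targets sufficiently near $D_0$.*

**Proof.** In an RD run, (2.1) and (2.2) give $G_D(r^{(n+1)})\le e_n\le G_D(r^{(n)})$. The right side of (2.6) equals $G_D(r^{(n)})$.

In a DR run, the right side of (2.6) equals $\lambda_ne_n$. We have $R(D)\le\lambda_n\omega$, because $w_{ij}/r_j\le e^{\lambda\omega}$. Monotonicity follows from (2.2):

$$R(D)+\lambda_{n+1}E(w^{(n+1)})=\varphi(r^{(n+1)},\lambda_{n+1})\le R(D)+\lambda_{n+1}E(w^{(n)}).$$

This proves (3.2). At the target $D_0$ we have $e_n\to0$, so $r^{(n)}\to r^*(D_0)$ and $V_n\to0$. Choose $n_0$ so that $V_{n_0}$ is small at $D_0$. By continuity it is small at nearby targets, and $V_n$ never increases. Pinsker's inequality gives the last assertion. ∎

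Fix $D_0\in\mathcal D$, with support $S$ and active set $J$. For $D$ near $D_0$, the numbers $1-c_j^*(D)$ with $j\notin J$ stay bounded away from zero. The map (2.8) also stays uniformly injective on $\mathbb R^J$. Hence $r^*(D)$ is supported in $J$, and Lemma 3.6 gives

$$\|r-r^*(D)\|^2+r(J^c)\le C\,G_D(r)\qquad(r\in\Delta).\tag{3.3}$$

Consider one step from $r\in U$ with target $D\in T$, and mark the new values by $+$. For an RD step, $\eta=0$. For a DR step, $\lambda\eta=\varphi(r,\lambda)-\lambda D-R(D)\le g^2$, so $\eta\le Cg^2$. After shrinking $U$ and $T$, Lemma 3.7 gives in both cases

$$|c_j-c_j^*(D)|\le Cg,\qquad V^+\le V-g^2/2.\tag{3.4}$$

We may also assume that $r_j\ge a$ on $U$ for $j\in S$.

**Noncritical $D_0$.** Here $J=S$, so (3.3) gives $V\le Cg^2$. By (3.4) and Lemma 3.8, $V_n\le Ce^{-an}$ uniformly near $D_0$.

**Critical $D_0$.** Here $J=S\cup\{k\}$ for a single letter $k$. Put

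$$x=r_k,\qquad x^*=r_k^*(D),\qquad\xi=x-x^*,\qquad Q=\sum_{j\ne k}\mathrm{kl}(r_j^*(D),r_j).$$

Then $V=Q+\mathrm{kl}(x^*,x)$, and $Q+\xi^2\le Cg^2$ by (3.3). The difficulty is that $\mathrm{kl}(x^*,x)$ is not controlled by $g$ when $x$ is far below $x^*$. We exclude this with an invariant cone, a standard device of stable manifold theory.

**Lemma 3.9.** *There are $\kappa>0$ and $\gamma\in(0,1/2)$ such that, after shrinking $U$ and $T$, the following hold whenever $c_k^*(D)=1$.*

1. *$g^2\le C(Q+\xi^2)$.*
2. *If $Q\ge\kappa\xi^2$, then $Q^+\le(1-\gamma)Q$.*
3. *If $Q<\kappa\xi^2$, then $Q^+<\kappa(\xi^+)^2$, and $\xi^+$ has the sign of $\xi$.*

**Proof.** Since $x^+=xc_k$,

$$\mathrm{kl}(x^*,x^+)-\mathrm{kl}(x^*,x)=x(c_k-1)-x^*\log c_k\ge\xi(c_k-1).$$

Therefore (3.4) gives

$$0\le Q^+\le Q-g^2/2+C|\xi|g\le Q-g^2/4+C_1\xi^2,$$

which proves part 1. Choose $\gamma$ so that $g^2/4\ge2\gamma Q$, and let $\kappa=C_1/\gamma$. Then $Q^+\le(1-2\gamma)Q+\gamma\kappa\xi^2$, which proves part 2.

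If $Q<\kappa\xi^2$, then $Q^+\le(1-\gamma)\kappa\xi^2$ and $g\le C|\xi|$. Thus $|\xi^+-\xi|=x|c_k-1|\le Cx|\xi|$. Since $r_k^*(D_0)=0$, we can shrink $U$ until $Cx\le\gamma/4$. The sign of $\xi$ is then preserved, and $(\xi^+)^2\ge(1-\gamma/2)\xi^2$. This proves part 3. ∎

Take $n_0$ from Lemma 3.8, and consider first the run with target $D_0$. There $\xi_n=x_n>0$, and $x_{n+1}/x_n\to1$ by (3.4). If $Q_n\ge\kappa\xi_n^2$ for all $n\ge n_0$, then $Q_n$ and hence $x_n$ would decay geometrically, which is impossible. So there is an $n_1\ge n_0$ with

$$Q_{n_1}<\kappa\xi_{n_1}^2,\qquad \xi_{n_1}>0 .$$

By continuity, these strict inequalities hold at the same step $n_1$ for all targets near $D_0$. For those targets,

$$x_n>x^*\qquad\text{for all } n\ge n_1.\tag{3.5}$$

This is trivial if $x^*=0$. If $x^*>0$, then $c_k^*(D)=1$, and Lemma 3.9 applies.

By (3.5), $\mathrm{kl}(x^*,x_n)\le\xi_n\le Cg_n$, so $V_n\le Cg_n$. Now (3.4) gives $V_{n+1}\le V_n-aV_n^2$, and hence $1/V_{n+1}\ge1/V_n+a$. Therefore $V_n\le C/n$, and (3.2) gives $e_n\le C/n^2$ uniformly near $D_0$.

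### 3.3 Convergence analysis at the ends of the curve

We next show that RD runs do not slow down at either end. Subtracting a constant from a row of $d$, and shifting the target accordingly, changes neither the iterates nor the errors.

**Lemma 3.10.** *RD runs satisfy $V_n\le Ce^{-an}$, uniformly for $D$ near $D_{\min}$ or $D_{\max}$.*

**Proof.** Recall that $V_{n+1}\le V_n-G_D(r^{(n)})$.

*Near $D_{\min}$.* Normalize each row to have minimum $0$, and let $S$ be the set of letters that minimize some row. By (2.4), $A$ tends to a $0$–$1$ matrix with exactly one $1$ in each row. Its columns in $S$ are linearly independent, and the others vanish.

The optimal channel concentrates on the row minimizers as $D\downarrow0$. So $r_j^*\ge a$ for $j\in S$, $Z_i^*\ge a$ for all $i$, and $c_j^*\to0$ for $j\notin S$. Thus (2.5) gives

$$G_D(r)\ge a\big(\|r-r^*\|^2+r(S^c)\big).$$

The bound $V_n\le\log N$ keeps $r_j^{(n)}$ away from zero for $j\in S$. Hence $V_n\le CG_D(r^{(n)})$, and $V_n$ decays geometrically.

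*Near $D_{\max}$.* Let letter $1$ minimize the average distortion, and normalize so that $d_{i1}=0$ for all $i$. Then $D_{\max}=0$. Write $D=-\delta$, and let $r^\circ$ be the point mass at letter $1$.

**First, we locate the optimizer.** For $j\ne1$, the function

$$m_j(\lambda)=c_j(r^\circ,\lambda)=\sum_ip_ie^{-\lambda d_{ij}}$$

is strictly convex, with $m_j(0)=1$ and $m_j'(0)<0$. Some $d_{ij}$ is negative, so there is a largest $\lambda_0>0$ for which $(r^\circ,\lambda_0)$ is an optimal pair. By regularity, exactly one further letter, say $2$, is active there. It has $m_2'(\lambda_0)>0$.

For $0<\lambda<\lambda_0$, identity (2.5) shows that $r^\circ$ is the only minimizer of $\varphi(\cdot,\lambda)$. Hence $\lambda^*(D)\ge\lambda_0$. At $\lambda=\lambda_0/2$, the same identity gives

$$G_D(r)+R(D)\ge a(1-r_1)\qquad(D\le0).\tag{3.6}$$

As $\delta\to0$, it follows that $r^*\to r^\circ$, and then $\lambda^*\to\lambda_0$ by the maximality of $\lambda_0$. For small $\delta$ we therefore have $c_j^*\le1-a$ for $j>2$. With $x^*=r_2^*$, we have $-\delta=\beta_2x^*$, where $\beta_2\to-m_2'(\lambda_0)$. Thus $a\delta\le x^*\le C\delta$.

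**Second, we bound $G_D$ near $r^\circ$.** Put

$$x=r_2,\quad \xi=x-x^*,\quad y=\sum_{j>2}r_j,\quad s=x+x^*+y,\quad\zeta=\varphi'(r,\lambda^*)-D .$$

In the coordinates $r_2,\dots,r_N$, the derivative of $\varphi'$ in $r_2$ at $(r^\circ,\lambda_0)$ is $-m_2'(\lambda_0)$. On a small neighborhood $U$ of $r^\circ$, therefore,

$$a|\xi|-Cy\le|\zeta|\le Cs.$$

For $|\lambda-\lambda^*|\le1$, we also have $-\varphi''\le\sum_{i,j}p_iw_{ij}d_{ij}^2\le Cs$. Evaluating at $\lambda=\lambda^*+\zeta/(Cs)$ and using (2.5), we obtain $G_D\ge a(y+\zeta^2/s)$. Since $\xi^2\le C(\zeta^2+y^2)$ and $\xi^2/(x+x^*)\le\xi^2/s+y$, this yields

$$G_D(r)\ge a\Big(y+\frac{\xi^2}{x+x^*}\Big).$$

On $U$ we have $V\le C(\xi^2+y)+\mathrm{kl}(x^*,x)$. Consequently,

$$\begin{cases}V\le CG_D,& x\ge x^*/2,\\[2pt] V\le CG_D+C\delta\log(1/x)\ \text{ and }\ G_D\ge a\delta,&x<x^*/2.\end{cases}\tag{3.7}$$

**Third, we follow the run.** The RD run is also defined for $D=0$, and its iterates are continuous in $D$ there. Applying (2.3) to the constant channel, and then (3.6), shows that this run converges to $r^\circ$. As in Lemma 3.8, there is an $n_0$ such that $r^{(n)}\in U$ for all $n\ge n_0$ and all small $\delta$.

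Choose $i$ with $d_{i2}<0$, and take $U$ so small that $1-r_1\le p_i/2$ on $U$. For $n\ge n_0$,

$$c_2(r^{(n)},\lambda_n)\ge p_i/Z_i\ge p_iw^{(n)}_{i1}\ge p_i-(1-r_1^{(n+1)})\ge p_i/2 .$$

Hence $x_n\ge e^{-Cn}$. By (3.7), $V_{n+1}\le(1-a)V_n+C\delta n$, so

$$V_n\le C(e^{-an}+\delta n).$$

Let $\tau=\log(1/\delta)$ and $n'=\lceil\tau/a\rceil$. For $n\le n'$ the last bound is $O(e^{-an/2})$. At $n'$ it gives $V_{n'}\le C\delta\tau$.

Each later step with $x<x^*/2$ lowers $V$ by at least $a\delta$, so there are at most $C\tau$ such steps. Every other step contracts $V$ by a fixed factor. For $n>n'$ this gives

$$V_n\le C\exp\big(-\tau/2-a\max\{n-C\tau,0\}\big),$$

which is exponentially small in $n$, uniformly in $\tau$. ∎

**Proof of Theorem 3.1.** Lemma 3.10 and (3.2) cover the two ends for RD runs. Any compact subinterval is covered by finitely many of the neighborhoods from Section 3.2. This proves the upper bounds. At a critical target, $e_n$ is summable and nonincreasing by Lemma 3.8. The lower bound therefore follows from Theorem 3.3, which is proved independently below. ∎

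### 3.4 Lower bound for a fixed multiplier

**Proof of Theorem 3.2.** By (2.4) and continuity, there is a smallest $D_1\in\mathcal D$ with $\lambda^*(D_1)=\lambda_c$. Take $D_2>D_1$ with the same multiplier. Choose $u^1\in\operatorname{Opt}(D_1)$ of maximal support, and any $u^2\in\operatorname{Opt}(D_2)$. Then

$$Au^1=Au^2=Z^*,\qquad\beta\cdot(u^2-u^1)=D_2-D_1 .$$

Suppose the support of $u^2$ were contained in that of $u^1$. For small $\theta>0$, the pair $(u^1+\theta(u^1-u^2),\lambda_c)$ would then be optimal with distortion below $D_1$, a contradiction. So $u^2$ uses an active letter that no point of $\operatorname{Opt}(D_1)$ uses. Thus $D_1$ is critical.

Now let $h=1/n$ and $\lambda=\lambda_c+h$. We have $\Phi(\lambda)\ge\Phi(\lambda_c)+hD_{\min}$. The channel $v=w(u^2,\lambda_c)$ has $I(v)+\lambda E(v)=\Phi(\lambda_c)+hD_2$. Summing (2.3) over $n$ steps gives

$$D_{KL}(u^2\|r^{(n+1)})\le\log N+D_2-D_{\min}.$$

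Hence $r^{(n+1)}\ge a\,u^2$ coordinatewise, with $a$ independent of $n$.

Let $r_h$ minimize $\varphi(\cdot,\lambda)$, and put $\bar c_j=c_j(r_h,\lambda)\le1$. By (2.2) and (2.5),

$$\begin{aligned}I(w^{(n)})+\lambda E(w^{(n)})-\Phi(\lambda)&\ge a\sum_ju_j^2(1-\bar c_j)\ge a\sum_j(u^1_j-u_j^2)\bar c_j\\&=a\sum_ip_i\frac{Z_i(u^1-u^2,\lambda)}{Z_i(r_h,\lambda)}.\end{aligned}$$

As $h\to0$, all limit points of $r_h$ minimize $\varphi(\cdot,\lambda_c)$, so the denominators tend to $Z_i^*$. The numerators vanish at $\lambda_c$. Expanding them to first order shows that the last sum equals $h(D_2-D_1+o(1))$. This proves the lower bound.

Finally, (2.4) and continuity provide a target $D$ with $\lambda^*(D)=\lambda$. It has $\Phi(\lambda)=R(D)+\lambda D$, which gives the last assertion. ∎

### 3.5 Lower bound for arbitrary multipliers

**Proof of Theorem 3.3.** Let $S$ be the maximal support of a point of $\operatorname{Opt}(D)$, and let $K=J\setminus S$. This set is nonempty because $D$ is critical. Put

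$$x_n=r^{(n)}(K)>0,\qquad g_n=G_D(r^{(n)})^{1/2},\qquad\eta_n=|E(w^{(n)})-D| .$$

We show that $x_n$ cannot decay faster than $1/n$. In this proof, constants may depend on the schedule.

Since $I(w^{(n)})+\lambda^*E(w^{(n)})\ge R(D)+\lambda^*D$, we have $\eta_n\le Ce_n$. Hence $\sum_n\eta_n<\infty$. By (2.7), $r^{(n)}$ approaches $\operatorname{Opt}(D)$. From now on $n$ is large, so that Lemma 3.7 applies. Its bounded maximizer and (2.7) give

$$g_{n+1}^2\le Ce_n.\tag{3.8}$$

Apply (3.1) to a point $u\in\operatorname{Opt}(D)$ with support $S$. It shows that $D_{KL}(u\|r^{(n)})$ is bounded, so $r_j^{(n)}\ge a$ for $j\in S$.

Fix $r^*\in\operatorname{Opt}(D)$. By Lemma 3.6 and the optimality conditions,

$$\operatorname{Opt}(D)=\{r\in\Delta:A(r-r^*)=0,\ \beta\cdot(r-r^*)=0\}.$$

Hoffman's theorem [12] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. With Lemma 3.6, it gives $\operatorname{dist}(r^{(n)},\operatorname{Opt}(D))\le Cg_n$. That lemma also gives $r^{(n)}(J^c)\le Cg_n^2$. Define

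$$Q_n=\min_{u\in\operatorname{Opt}(D)}\sum_{j\notin K}\mathrm{kl}(u_j,r_j^{(n)})=\min_{u\in\operatorname{Opt}(D)}D_{KL}(u\|r^{(n)})-x_n .$$

The preceding bounds show that $x_n\le Cg_n$ and $0\le Q_n\le Cg_n^2$.

Every letter in $K$ has $c_j^*=1$. Hence (3.1) gives

$$|x_{n+1}/x_n-1|\le C(g_n+\eta_n),\tag{3.9}$$

$$Q_{n+1}\le Q_n-g_n^2+C\eta_n^2+Cx_n(g_n+\eta_n)\le Q_n-g_n^2/2+s_n^2,$$

where $s_n$ is a constant multiple of $x_n+\eta_n$. Writing $q_n=\sqrt{Q_n}$, we claim that

$$g_n\le C_1(q_n-q_{n+1})+(C_1+2)s_n\tag{3.10}$$

for some constant $C_1$. If $g_n\ge2s_n$, then $Q_n-Q_{n+1}\ge g_n^2/4$, and so $q_n-q_{n+1}\ge g_n^2/(8q_n)\ge g_n/C_1$. If $g_n<2s_n$, then $q_{n+1}\le q_n+s_n$, so the right side of (3.10) is at least $2s_n$. This proves the claim.

By (3.9) and (3.10), there are $C_2,C_3>0$ with

$$\log x_{n+1}-\log x_n\ge-C_2(q_n-q_{n+1})-C_3(x_n+\eta_n).$$

Set

$$z_n=x_n\exp\Big(-C_2q_n-C_3\sum_{l\ge n}\eta_l\Big).$$

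Then $z_n/x_n\to1$ and $z_{n+1}\ge z_ne^{-C_3x_n}$. Since $x_n\to0$,

$$1/z_{n+1}\le1/z_n+C_3+o(1).$$

Thus $\liminf_n nx_n\ge1/C_3$. By (3.8), $e_n\ge ag_{n+1}^2\ge a'x_{n+1}^2$ for some $a'>0$, which proves the first assertion. The second follows because a sequence of order $o(1/n^2)$ is summable. ∎

### 3.6 Acceleration by an auxiliary target

The idea is to choose the first phase so that the slow coordinate $\xi$ nearly vanishes at the end. A related idea is the precooling protocol of Gal and Raz [9] for thermal relaxation.

**Proof of Theorem 3.4.** Near the ends and near noncritical targets, the RD run itself suffices. By compactness, it remains to treat a neighborhood of one critical target $D_0$. Keep the notation of Section 3.2, with $T$ so small that (3.5) holds on $T$.

**First, we keep both phases inside $U$.** By (3.3), after shrinking $T$, there is a $\theta>0$ such that $G_D(r)\le\theta$ implies $r\in U$ for all $D\in T$. By continuity of $G$ and Lemma 3.8, we can shrink $T$ again and find $n_2\ge n_1$ with the following property. Every RD run with target $D'\in T$ has $G_D(r^{(n)})\le\theta$ for all $D\in T$ and all $n\ge n_2$. Steps with target $D$ do not increase $G_D$. So a run that switches from $D'$ to $D$ after step $n_2$ stays in $U$.

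**Second, we find a target that suppresses letter $k$.** At $D_0$, the Jacobian in Definition 2.2 is square and invertible. By the inverse function theorem, there are points $(r_S,\lambda)$ arbitrarily near $(r_S^*(D_0),\lambda^*(D_0))$ with $c_j=1$ on $S$ and $c_k<1$. They satisfy $\sum_jr_j=\sum_jr_jc_j=1$, and $c_j<1$ off $J$. Hence they are optimal pairs, and we can fix $D^-\in T$ with $c_k^*(D^-)<1$.

By (3.4), $x_n$ decays geometrically along the run with target $D^-$. Inside $U$, one step multiplies $x$ by at most a constant. Hence there is an integer $\nu\ge1$ with the following property. If $m\ge n_2$ and we take $\nu m$ steps with target $D^-$, then $x\le Ce^{-m}$ throughout $m$ further steps with any target $D\in T$.

**Third, we choose the auxiliary target.** Let $m\ge n_2$. Take $\nu m$ steps with a target $D'\in T$, and then $m$ steps with target $D$.

If $x^*=0$, choose $D'=D^-$. In the second phase, $V\le Cg^2+x$, so (3.4) gives $V^+\le(1-a)V+Ce^{-m}$. At the end, $g^2\le2V\le Ce^{-am}$.

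If $x^*>0$, the final value of $\xi$ is a continuous function of $D'$. It is positive at $D'=D$ by (3.5), and it is at most $Ce^{-m}$ at $D'=D^-$. Hence some $D'$ between them gives $|\xi|\le Ce^{-m}$. There are now two cases.

- If the final point has $Q<\kappa\xi^2$, then $Q\le Ce^{-2m}$.
- Otherwise, part 3 of Lemma 3.9 shows that $Q\ge\kappa\xi^2$ throughout the second phase. Part 2 then gives $Q\le C(1-\gamma)^m$.

In both cases, part 1 gives $g^2\le Ce^{-am}$.

Given a large $n$, take $m=\lfloor(n-1)/(\nu+1)\rfloor$ and continue with target $D$. Then $e_n(D)\le G_D(r^{(n)})\le Ce^{-am}$. For the finitely many smaller $n$, the RD run has $e_n\le\log N$. ∎

## 4 Examples and Discussions

We first identify problems on which Theorems 3.1 and 3.2 separate the two algorithms. We then show in which senses the bound of [7] cannot be improved.

### 4.1 Binary sources and Berger's example

**Proposition 4.1.** *Let a problem with $M=2$ be regular. Suppose that the letter with least average distortion minimizes neither row of $d$. Then the RD curve has a linear segment.*

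**Proof.** By the proof of Lemma 3.10, the optimal support contains that letter near $D_{\max}$ but not near $D_{\min}$. The support is locally constant at noncritical targets, so some target is critical. There $|S|\ge2$, since $R(D)>0$, and $J=S\cup\{k\}$ has at least three letters.

Choose a nonzero $v\in\mathbb R^J$ with $Av=0$ and $v_k\ge0$. Then $\sum_jv_j=\sum_jv_jc_j^*=0$, and $\beta\cdot v\ne0$ by (2.8). For small $\theta>0$, the pairs $(r^*+\theta v,\lambda^*)$ are optimal, and their distortions fill an interval. ∎

The separation therefore holds almost everywhere on a nonempty open set of problems. It also holds for the example tested in [7, Section 4.2], which comes from [4, Example 2.7.3]:

$$p=(0.4,\ 0.6),\qquad d=\begin{pmatrix}1&0&0.3\\0&1&0.3\end{pmatrix}.$$

Only condition 2 of regularity needs checking. With $t=e^{-\lambda}\in(0,1)$, the columns of $A$ are $(t,1)$, $(1,t)$ and $(t^{0.3},t^{0.3})$. Any two of them are independent.

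- Suppose $S=J$ and $|J|\le2$. The Jacobian in $r_S$ is $-A_S^{\mathsf T}\operatorname{diag}(p_i/Z_i^2)A_S$, which is invertible.
- Suppose $S=\{l\}$ and $J=\{l,j\}$. Then $c_l=1/r_l$. The function $c_j$ is strictly convex in $\lambda$ and equals $1$ at both $0$ and $\lambda^*$. So $\partial_\lambda c_j>0$ at $\lambda^*$, and the rank is $2$.
- Suppose $|J|=3$. The equations $c_j=1$ force $Z_1/Z_2=2/3$ and $f(t):=1+t-2t^{0.3}=0$. The function $f$ is strictly convex, with $f(0)>0$, $f(1/2)<0$ and $f(1)=0$. Hence $t<1/2$, and this root is simple. A one-letter support gives $Z_1/Z_2\in\{t,1/t,1\}$, so $|S|\ge2$. A left null vector $v$ of the Jacobian then satisfies $Av=0$, and is a multiple of $(1,1,-2)$. But $c_1+c_2-2c_3=f(t)\sum_ip_i/Z_i$ has nonzero derivative in $\lambda$. Thus $v=0$.

All four theorems therefore apply to this example.

The comparison with the reported iteration counts is only heuristic. Errors of orders $n^{-2}$ and $n^{-1}$ suggest decrements of orders $n^{-3}$ and $n^{-2}$. At the stopping threshold $10^{-8}$ of [7], these correspond to several hundred CBA steps and about $10^4$ BA steps, in agreement with the observed saving.

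### 4.2 A fixed problem with error of order $1/n$

**Proposition 4.2.** *There is a problem with $M=9$, $N=18$ and distortions in $\{0,1,2,3\}$ whose RD and DR runs both satisfy $e_n(4/3+n^{-1/2})\ge a/n$ for all large $n$. Thus regularity cannot be dropped from Theorem 3.1.*

**Proof.** Let the source be uniform. The first nine columns of $d$ are the cyclic shifts of $(0,2,2,2,2,2,2,2,2)$. The other nine are the cyclic shifts of $(1,1,1,1,1,3,3,3,3)$. Then $\mathcal D=(0,16/9)$.

By symmetry, each iterate is uniform within each group. Let $y$ be the mass of the second group, and put $t=e^{-\lambda}$. Since $(1+8t^2)-(5t+4t^3)=(1-t)(1-2t)^2$,

$$Z_i=\frac{1+8t^2}{9}\,\big(1-y\,q(\lambda)\big),\qquad q(\lambda)=\frac{(1-t)(1-2t)^2}{1+8t^2}\ge0 .$$

Thus $y=0$ is optimal for every $\lambda>0$. One step multiplies $y/(1-y)$ by $1-q(\lambda)$.

The function $q$ has a zero of order exactly two at $\lambda_c=\log2$. Hence $\varphi$ and $\varphi'$ at $\lambda_c$ do not depend on $y$, and $\varphi'=4/3$ there. Near $\lambda_c$, the quantity $-\varphi''$ is bounded above and away from zero, uniformly in $y\in[0,1]$.

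Let $D=4/3+n^{-1/2}$. It follows that $|\lambda^*(D)-\lambda_c|\ge an^{-1/2}$, and that every multiplier of either run lies within $Cn^{-1/2}$ of $\lambda_c$. Each step therefore multiplies $y/(1-y)$ by at least $1-C/n$. Since $y_1=1/2$, the mass $y_{n+1}$ is bounded away from zero. By (2.7),

$$(1+\lambda^*)\,e_n(D)\ge-\log\big(1-y_{n+1}\,q(\lambda^*)\big)\ge a/n.\qquad∎$$

### 4.3 The worst case over all problems

Summing (2.6) gives the bound $e_n(D)\le(\log N)/n$ of [7] for RD runs. If the problem may depend on $n$, no choice of multipliers improves even its leading constant.

**Proposition 4.3.** *Let $N\to\infty$ through even values, with $(\log N)/n\to0$. There are problems with $M=2$, and targets $D$, such that every schedule with $E(w^{(n)})\le D$ satisfies*

$$I(w^{(n)})-R(D)\ge(1-o(1))\frac{\log N}{n}.$$

**Proof.** Let the source be uniform. Use the columns $(0,1)$ and $(1,0)$, together with $N/2-1$ copies each of $(0,1+\theta)$ and $(1+\theta,0)$. Put

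$$\rho=\max_{\lambda\ge0}\ \log\frac{1+e^{-\lambda}}{1+e^{-(1+\theta)\lambda}} .$$

The maximum is attained at some $\lambda^\circ>0$. As $\theta$ ranges over $(0,\infty)$, the number $\rho$ takes every value in $(0,\log2)$. Choose $\theta$ so that $e^{n\rho}=(N/2-1)/\log N$. Take $D=1/(1+e^{\lambda^\circ})$. The uniform distribution on the first two letters is then optimal, with multiplier $\lambda^\circ$.

Let $y$ be the mass of the last $N-2$ letters. Initially $y/(1-y)=N/2-1$. By symmetry, every step multiplies this ratio by at least $e^{-\rho}$, whatever its multiplier. After $n$ steps the ratio is at least $\log N$, so $y_{n+1}=1-o(1)$. By (2.2) and $E(w^{(n)})\le D$,

$$I(w^{(n)})-R(D)\ge\varphi(r^{(n+1)},\lambda^\circ)-\Phi(\lambda^\circ)=-\log\big(1-y_{n+1}(1-e^{-\rho})\big)\ge(1-o(1))\rho .$$

Finally, $\rho=(1-o(1))(\log N)/n$. ∎

The error of an RD run is continuous in $d$. By Proposition 2.3, regular problems with nearly the same error exist. Hence the constant $C$ in Theorem 3.1 cannot be bounded in terms of $M$ and $N$ alone.

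## 5 Conclusion

For a regular problem with a linear segment, updating the multiplier lowers the largest error along the RD curve from $\Omega(1/n)$ to $\Theta(1/n^2)$. No infinite sequence of multipliers improves on the order $1/n^2$ at a critical target, although a sequence designed for a given number of steps can reach exponentially small error. The $O(1/n)$ estimate of [7] remains exact for some nonregular problems, and in the worst case over all problems.

Two questions are left open. One is to classify the uniform rates of nonregular problems, which can arise from symmetries of the source. The other is to find the auxiliary target of Theorem 3.4 by a simple rule based on the iterates.
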